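\documentclass[pre,preprint,nofootinbib,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Adj}{\mathcal{A}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}

\begin{document}

\title{Why is Distributed ADMM Faster than Gradient Descent? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For the quadratic consensus problem on a graph, Fran\c{c}a and Bento expressed
the optimal convergence rate of distributed over-relaxed ADMM through the second
eigenvalue of the random walk, and deduced that ADMM improves on the convergence
time of gradient descent by a square root. We give a short, self-contained proof
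of these results. One determinant yields the whole spectrum of ADMM, and the
optimal parameters follow from locating the roots of a quadratic, without solving
it. The argument also removes the hypotheses on even cycles and conductance from
the two-sided comparison with gradient descent. In particular, the optimal rates
satisfy $(1-\tau_A^\star)^2\ge\frac37(1-\tau_G^\star)$ on every connected graph,
and the constant $3/7$ is best possible.
\end{abstract}

\maketitle

\section{Introduction}

The speed of a distributed algorithm depends on the network over which its agents
communicate. For Gradient Descent (GD) this dependence can be read from a
symmetric matrix. For the Alternating Direction Method of Multipliers (ADMM)
\cite{Boyd} the iteration matrix is not symmetric, and two parameters have to be
tuned together. A basic test case for comparing the two methods is
\begin{equation}\label{eq:problem}
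\min_{\vz\in\mathbb{R}^n}\ \frac12\sum_{(i,j)\in\E}(z_i-z_j)^2 ,
\end{equation}
where $\G=(\V,\E)$ is a connected simple graph with $n$ vertices and $m$ edges.
Let $\tau_A^\star$ and $\tau_G^\star$ be the asymptotic convergence rates of ADMM
and GD under optimal tuning. On a single edge both are zero, so we take $n\ge3$.

Guided by an analogy with lifted Markov chains, Fran\c{c}a and Bento
\cite{FBlift} conjectured that
\begin{equation}\label{eq:conjecture}
1-\tau_A^\star\ge c\,\sqrt{1-\tau_G^\star}
\end{equation}
for a universal constant $c>0$. In \cite{FB} they related the spectrum of ADMM to
the random walk on $\G$ (their Theorem~3) and found the optimal parameters (their
Theorem~5). From these they obtained their main result, that
$(1-\tau_A^\star)^2$ is bounded above and below by multiples of $1-\tau_G^\star$
(their Theorem~7). The last two theorems assume that $\G$ has an even cycle and
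conductance at most $1/2$. The proof passes through fourteen auxiliary results,
which involve Jordan forms, eigenvalue perturbation, and eigenvectors built along
cycles.

Our purpose is to prove all three theorems by a much shorter argument. It uses
only the identity $\det(I-XY)=\det(I-YX)$, the min--max principle, and the
textbook facts about the random walk recalled in Section~\ref{sec:admm}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:admm} sets
up the iteration. Then (i)~in Section~\ref{sec:spectrum} we factor its
characteristic polynomial and (ii)~determine the optimal rate, and (iii)~in
Section~\ref{sec:gd} we compare with GD on an arbitrary graph. The appendices
contain the complete proofs.

\section{Related Work}
\label{sec:related}

The results we reprove are those of \cite{FB}. They are restated in the survey
\cite{FBsurvey}, which refers to the authors' earlier work for the analysis. We
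know of no other proof of the comparison theorem. The validity of
\eqref{eq:conjecture} for all graphs is asserted in \cite{FB} on the basis of a
bound whose proof is omitted there.

Our tools are classical. Writing ADMM as an averaged product of reflections is
its standard Douglas--Rachford interpretation \cite{EB}. Our determinant is a
variant of the Ihara--Bass formula \cite{Bass}. At zero penalty it becomes the
formula of Konno and Sato for the Grover quantum walk \cite{KS}, and we evaluate
it by the method usual in that subject; see for example \cite[Theorem~5]{KKST}.
The resulting quadratic, and the principle that the best parameter gives it a
double root, go back to Young's theory of successive over-relaxation
\cite{Young}.

Two analyses of splitting methods are especially close. Teixeira et al.\
\cite{Teixeira} reduce ADMM for a class of strongly convex quadratic programs to
scalar quadratics, and tune it by comparing explicit expressions for the moduli
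of the roots. Our number $r$ appears in their Theorem~4, as does $\gamma^\star$
when their smallest eigenvalue is $-1$. F\"alt and Giselsson \cite{FG} compute
the spectrum of a product of two relaxed projections from the principal angles
between two subspaces. The matrix $M$ below is such a product, so this offers
another route to its spectrum, after one identifies the angles and the degenerate
subspaces. Their tuning varies both projections, whereas in ADMM one is fixed.

We need neither principal angles nor formulas for the moduli of the roots. Our
contribution is to apply the determinant to ADMM, which reduces the role of
cycles to counting edges, and to replace the two-parameter optimization by
Lemma~\ref{lem:disc}. The last step, which bounds $\tau_G^\star$ in terms of the
spectral gap, follows \cite{FB}.

\section{Distributed ADMM as a Product of Reflections}
\label{sec:admm}

Let $\Adj$ and $\D$ be the adjacency and degree matrices of $\G$. The transition
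matrix $\W=\D^{-1}\Adj$ of the random walk is similar to
$\D^{-1/2}\Adj\D^{-1/2}$, and its eigenvalues lie in $[-1,1]$. The eigenvalue $1$
is simple. The eigenvalue $-1$ has multiplicity $\beta$, where $\beta=1$ if $\G$
is bipartite and $\beta=0$ otherwise.

In distributed ADMM each edge keeps a copy of the variables at its two endpoints.
Let $S\in\mathbb{R}^{2m\times n}$ be the matrix that makes these copies, so that
$(S\vz)_{e,i}=z_i$ for each endpoint $i$ of an edge $e$. Let $R$ be the
permutation matrix that swaps the two copies on every edge. Then
\begin{equation}\label{eq:SR}
R^2=I,\qquad S^\top S=\D,\qquad S^\top RS=\Adj .
\end{equation}
Problem \eqref{eq:problem} amounts to minimizing $\frac12\vx^\top(I-R)\vx$
subject to $\vx=S\vz$. Given a penalty $\rho>0$, put
\begin{equation}
A=\big(I+\rho^{-1}(I-R)\big)^{-1},\qquad B=S\D^{-1}S^\top .
\end{equation}
The matrix $B$ is an orthogonal projection of rank $n$. With relaxation parameter
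$\gamma\in(0,2)$ and dual variable $\vu$, the ADMM updates are
\begin{equation}
\begin{aligned}
\vx^{t+1}&=A(S\vz^t-\vu^t), &\quad
\vv^{t+1}&=\gamma\vx^{t+1}+(1-\gamma)S\vz^t+\vu^t,\\
S\vz^{t+1}&=B\vv^{t+1}, &
\vu^{t+1}&=(I-B)\vv^{t+1}.
\end{aligned}
\end{equation}
For $t\ge1$ the message $\vy^t=S\vz^t-\vu^t=(2B-I)\vv^t$ determines both $\vz^t$
and $\vu^t$, and $\vv^{t+1}=\vv^t+\gamma(A-B)\vy^t$. Multiplying by $2B-I$ gives
the linear system $\vy^{t+1}=T_A\vy^t$ of \cite{FBlift,FB}, where
\begin{equation}\label{eq:TA}
T_A=I-\gamma(A+B-2BA)=I-\frac{\gamma}{2}(I-M),\qquad M=(2B-I)(2A-I).
\end{equation}
As in \cite[Theorem~5]{FB}, the rate $\tau_A=|\lambda_2(T_A)|$ is the second
largest modulus of an eigenvalue of $T_A$, and $\tau_A^\star$ is its infimum over
$\gamma$ and $\rho$.

It is convenient to replace $\rho$ by
\begin{equation}
q=\frac{2-\rho}{2+\rho}\in(-1,1).
\end{equation}
The matrix $2A-I$ acts as $1$ where $R=1$ and as $-q$ where $R=-1$. Hence
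\begin{equation}\label{eq:2A}
2A-I=\frac{1-q}{2}\,I+\frac{1+q}{2}\,R ,
\end{equation}
and, since $2B-I$ is orthogonal, $\|M\|\le1$.

\section{Locating the Spectrum of ADMM}
\label{sec:spectrum}

By \eqref{eq:SR}, compressing a combination of $I$ and $R$ to the range of $S$
gives the same combination of $I$ and $\W$. This is all that is needed to compute
the characteristic polynomial of $M$ (Appendix~\ref{app:spectrum}).

\begin{theorem}[Spectrum of ADMM]\label{th:spectrum}
Let $p_\omega(\mu)=\mu^2-(1+q)\,\omega\mu+q$. Then
\begin{equation}\label{eq:charpoly}
\det(\mu I-M)=(\mu-1)\,(\mu+1)^{m-n+\beta}\,(\mu-q)^{m-n+1}\,(\mu+q)^{\beta}
\prod_{|\omega|<1}p_\omega(\mu),
\end{equation}
where $\omega$ runs over the eigenvalues of $\W$ in $(-1,1)$, with multiplicity.
Each such $\omega$ gives $T_A$ the two eigenvalues
\begin{equation}\label{eq:pair}
1-\frac\gamma2+\frac{\gamma}{2+\rho}
\Big(\omega\pm i\sqrt{1-\rho^2/4-\omega^2}\Big).
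\end{equation}
The eigenvalue $1$ of $T_A$ is simple. The eigenvalue $1-\gamma$ has multiplicity
$m-n+\beta$, which is positive whenever $\G$ has an even cycle.
\end{theorem}

The eigenvalues of $T_A$ that come from $\mu=\pm1$ and $\mu=\pm q$ are the values
of \eqref{eq:pair} at $\omega=\pm1$. Thus every eigenvalue has the form
\eqref{eq:pair}, and we recover \cite[Theorem~3]{FB}. In this converse one must
allow $\omega=-1$ even when it is not an eigenvalue of $\W$, as the complete
graph $K_4$ shows.

Let $\Sigma$ be the set of eigenvalues of $M$ other than $1$. It depends on
$\rho$ but not on $\gamma$. Since $\|T_A\|\le1$ and the eigenvalue $1$ is simple,
\begin{equation}\label{eq:tau}
\tau_A=\max_{\mu\in\Sigma}\Big|1-\frac\gamma2(1-\mu)\Big| .
\end{equation}

Let $\omega^\star$ be the second largest eigenvalue of $\W$. If $\G$ is not
complete, then $\omega^\star\ge0$ by the min--max principle, because two
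nonadjacent vertices span a plane on which the quadratic form of
$\D^{-1/2}\Adj\D^{-1/2}$ vanishes. If $\G$ is complete, then
$\omega^\star=-1/(n-1)$. In both cases define $r\in[0,1)$ by
\begin{equation}\label{eq:r}
\frac{2r}{1+r^2}=\max\{\omega^\star,0\}.
\end{equation}
The following two facts are enough to tune ADMM.

\begin{lemma}\label{lem:disc}
(a) For every $q$, some $\mu\in\Sigma$ has $\operatorname{Re}\mu\ge r$.
(b) For $q=r^2$, the set $\Sigma$ lies in the closed disc that has the segment
$[-1,r]$ as a diameter.
\end{lemma}

When $-1\in\Sigma$, the lemma says that the real parts of $\Sigma$ always stretch
from $-1$ at least as far as $r$, and that one penalty fits all of $\Sigma$ into
the disc on this segment. The best $\gamma$ moves the center of that disc to the
origin. Appendix~\ref{app:rate} proves the lemma and the resulting formulas.

\begin{theorem}[Optimal rate of ADMM]\label{th:rate}
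For every $\G$,
\begin{equation}\label{eq:bracket}
r\le\tau_A^\star\le\frac{1+r}{3-r}.
\end{equation}
If $\G$ has an even cycle, or more generally if $m-n+\beta>0$, then
$\tau_A^\star=\frac{1+r}{3-r}=\gamma^\star-1$, and this rate is attained at
\begin{equation}\label{eq:params}
\gamma^\star=\frac{4}{3-r},\qquad \rho^\star=2\,\frac{1-r^2}{1+r^2}.
\end{equation}
\end{theorem}

For a graph that is not complete, \eqref{eq:r} turns \eqref{eq:params} into
\begin{equation}
\rho^\star=2\sqrt{1-(\omega^\star)^2},\qquad
\gamma^\star=\frac{4}{3-\sqrt{(2-\rho^\star)/(2+\rho^\star)}},
\end{equation}
which are the formulas of \cite[Theorem~5]{FB}. That theorem assumes
$\Phi\le1/2$, where the conductance $\Phi$ is the least ratio of outgoing edges
to total degree among nonempty vertex sets of total degree at most $m$. The
assumption excludes $K_n$, for which $\Phi=\lceil n/2\rceil/(n-1)>1/2$. So
Theorem~\ref{th:rate} contains it in full.

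\subsection{Graphs with only odd cycles}

An even cycle is sufficient for the eigenvalue $1-\gamma$ but, contrary to
\cite[Lemma~4]{FB}, it is not necessary. Two triangles sharing a vertex have no
even cycle, yet $m-n+\beta=1$. For this graph $\Phi\le1/2$ and $\W$ has spectrum
$\{1,\frac12,-\frac12,-\frac12,-\frac12\}$, so Theorem~\ref{th:rate} gives
$\tau_A^\star=2\sqrt3-3$. The formula for graphs without even cycles stated
without proof in \cite[Theorem~6]{FB} gives $2-\sqrt3$, and therefore fails here.
Neither statement is needed for the main result of \cite{FB}.

The graphs with $m-n+\beta=0$ are the trees and the graphs with exactly one
cycle, of odd length. For these we prove only \eqref{eq:bracket}, which suffices
for the comparison with GD.

\section{Speedup over Gradient Descent}
\label{sec:gd}

With step size $\alpha$, GD iterates the matrix $I-\alpha L$, where $L=\D-\Adj$
is the Laplacian. Let $\ell^\star$ and $\bar\ell$ be the smallest nonzero and the
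largest eigenvalue of $L$, and let $\kappa=\ell^\star/\bar\ell$. Then
\begin{equation}\label{eq:tauG}
\tau_G^\star=\min_\alpha\max\big\{|1-\alpha\ell^\star|,\,|1-\alpha\bar\ell|\big\}
=\frac{1-\kappa}{1+\kappa}.
\end{equation}
Let $\Delta=d_{\max}/d_{\min}$ be the ratio of the extreme degrees. Let
$\delta=\min\{1-\omega^\star,1\}$, which is the spectral gap unless $\G$ is
complete. Since $\kappa$ is comparable to $\delta$, while $1-r$ is comparable to
$\sqrt\delta$, the bounds \eqref{eq:bracket} give the main theorem
(Appendix~\ref{app:speedup}).

\begin{theorem}[Square root speedup]\label{th:speedup}
For every $\G$ there is a number $C$ with
$\max\{3/7,\ 1-2\sqrt{2\delta}\}\le C\le1$ such that
\begin{equation}\label{eq:speedup}
C\,(1-\tau_G^\star)\le(1-\tau_A^\star)^2\le2\Delta C\,(1-\tau_G^\star).
\end{equation}
\end{theorem}

In particular $C=1-\mathcal{O}(\sqrt\delta)$. This is \cite[Theorem~7]{FB}
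without its two hypotheses on $\G$, and it gives \eqref{eq:conjecture} with
$c=\sqrt{3/7}$.

\subsection{An extremal example}

No larger $c$ works for all graphs. For a prime $k\ge13$, join two points of
$\mathbb{F}_k^6$ when their difference is a nonzero multiple of one of the
vectors $\bm{w}_j=(1,j,\dots,j^5)$, $j=1,\dots,13$. This graph is regular of
degree $13(k-1)$. The additive characters form an eigenbasis of $L$, and the one
indexed by $\bm\xi\in\mathbb{F}_k^6$ has eigenvalue
$k\cdot\#\{j:\bm\xi\cdot\bm{w}_j\ne0\}$. A nonzero polynomial of degree at most
$5$ vanishes at between $0$ and $5$ of the $13$ points, and both extremes occur.
So the graph is connected, $\ell^\star=8k$, $\bar\ell=13k$, and
$1-\tau_G^\star=16/21$. As $k\to\infty$ we have $\omega^\star\to5/13$ and
$r\to1/5$, hence $\tau_A^\star\to3/7$ by Theorem~\ref{th:rate}. Therefore
$(1-\tau_A^\star)^2/(1-\tau_G^\star)\to3/7$.

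\section{Final Remarks}

The two ways in which the graph affects ADMM are visible in separate factors of
\eqref{eq:charpoly}. The quadratic $p_{\omega^\star}$ fixes the penalty and
produces the square root, because its double root $r$ lies at distance about
$\sqrt{2\delta}$ from $1$. The factor $(\mu+1)^{m-n+\beta}$ limits the
over-relaxation. It affects the exact rate but not the leading order of
$1-\tau_A^\star$ as $\delta\to0$, which is why the speedup needs no hypothesis on
cycles. Like \cite{FB}, we have treated unit edge weights and a single penalty.
The weighted problems of \cite{FBlift} are not considered here.

\appendix

\section{Proof of Theorem~\ref{th:spectrum}}
\label{app:spectrum}

We reduce the determinant from size $2m$ to size $n$.

\begin{proof}
By \eqref{eq:2A}, the matrix $N=\mu I+(2A-I)$ equals $aI+bR$, with
$a=\mu+\frac{1-q}{2}$ and $b=\frac{1+q}{2}$. Put $h=a^2-b^2=(\mu+1)(\mu-q)$.
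Since \eqref{eq:charpoly} is an identity between polynomials in $\mu$, we may
assume $h\ne0$. The matrix $N$ consists of $m$ blocks
$\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$, so $\det N=h^m$ and
$N^{-1}=(aI-bR)/h$.

The reflection $I-2B$ has determinant $(-1)^n$, and $(I-2B)(\mu I-M)=N-2\mu B$.
Using $\det(I-XY)=\det(I-YX)$ and then \eqref{eq:SR}, we obtain
\begin{align*}
\det(\mu I-M)
&=(-1)^n\det\big(N-2\mu S\D^{-1}S^\top\big)\\
&=h^m\det\big(2\mu\,\D^{-1}S^\top N^{-1}S-I\big)\\
&=h^{m-n}\det\big(2\mu(aI-b\W)-hI\big)\\
&=h^{m-n}\det\big((\mu^2+q)I-(1+q)\mu\W\big).
\end{align*}
The last determinant is the product of $p_\omega(\mu)$ over all eigenvalues of
$\W$. Separating the factors $p_{\pm1}(\mu)=(\mu\mp1)(\mu\mp q)$ gives
\eqref{eq:charpoly}.

The roots of $p_\omega$ are
$\frac{2}{2+\rho}\big(\omega\pm i\sqrt{1-\rho^2/4-\omega^2}\big)$, which gives
\eqref{eq:pair} by \eqref{eq:TA}. For $|\omega|<1$ we have
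$p_\omega(\pm1)=(1+q)(1\mp\omega)\ne0$. So the eigenvalues $1$ and $-1$ of $M$,
which correspond to $1$ and $1-\gamma$ for $T_A$, have multiplicities exactly $1$
and $m-n+\beta$. Finally, if $\G$ has an even cycle, then either $m>n$, or $m=n$
and this cycle is the only one, in which case $\beta=1$.
\end{proof}

\section{Proof of Theorem~\ref{th:rate}}
\label{app:rate}

We first show that $\Sigma$ always reaches the half-plane
$\operatorname{Re}\mu\ge r$, and that it fits in the disc on $[-1,r]$ when
$q=r^2$.

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
(a) Since $|\omega^\star|<1$, both roots of $p_{\omega^\star}$ belong to
$\Sigma$. If $\G$ is not complete, then $(1+r^2)\omega^\star=2r$, so
\[
p_{\omega^\star}(\mu)=(\mu-r)^2+(q-r^2)(1-\omega^\star\mu).
\]
For $q\le r^2$ this shows $p_{\omega^\star}(r)\le0$, so there is a real root
$\mu\ge r$. For $q\ge r^2$ the roots add up to $(1+q)\omega^\star\ge2r$, so one
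of them has real part at least $r$. If $\G$ is complete, then $r=0$. For $q\le0$
we again have $p_{\omega^\star}(0)=q\le0$, and for $q>0$ we take $\mu=q$, which
is in $\Sigma$ because $m\ge n$.

(b) The disc contains the segment $[-1,r]$ and every point of modulus $r$. By
\eqref{eq:charpoly}, an element of $\Sigma$ other than $-1$ and $\pm r^2$ is a
root of $\mu^2-\sigma\mu+r^2$, where $\sigma=(1+r^2)\omega\le2r$. If
$\sigma\ge-2r$, both roots have modulus $r$. If $\sigma<-2r$, both are real and
nonpositive, and they lie in $[-1,0]$ because $\|M\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Take the parameters \eqref{eq:params}, for which $q=r^2$. The affine map
$\mu\mapsto1-\frac{\gamma^\star}{2}(1-\mu)$ sends $-1$ to $-(\gamma^\star-1)$ and
$r$ to $\gamma^\star-1$. It therefore sends the disc of Lemma~\ref{lem:disc}(b)
to the disc of radius $\gamma^\star-1$ about the origin. By \eqref{eq:tau},
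$\tau_A\le\gamma^\star-1=\frac{1+r}{3-r}$ at these parameters.

For arbitrary parameters, Lemma~\ref{lem:disc}(a) and \eqref{eq:tau} give
\[
\tau_A\ge1-\frac\gamma2(1-r).
\]
As $\gamma<2$, this completes \eqref{eq:bracket}. It also shows that
$\tau_A\ge\gamma^\star-1$ when $\gamma\le\gamma^\star$. If $m-n+\beta>0$, then
$-1\in\Sigma$, so $\tau_A\ge\gamma-1\ge\gamma^\star-1$ when
$\gamma\ge\gamma^\star$ as well.
\end{proof}

\section{Proof of Theorem~\ref{th:speedup}}
\label{app:speedup}

We compare both $1-\tau_G^\star$ and $(1-\tau_A^\star)^2$ with
$g=2\delta/(1+\delta)$.

\begin{proof}
We claim that $\delta/(2\Delta)\le\kappa\le\delta$. For a complete graph,
$\kappa=\delta=\Delta=1$. Otherwise $\ell^\star$ and $\delta$ are the second
smallest min--max values of $\vz^\top L\vz/\vz^\top\vz$ and
$\vz^\top L\vz/\vz^\top\D\vz$, respectively, so
$d_{\min}\delta\le\ell^\star\le d_{\max}\delta$. Also
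$d_{\max}\le\bar\ell\le2d_{\max}$, because $d_{\max}$ is a diagonal entry of $L$
and $2d_{\max}$ is its largest absolute row sum. Dividing proves the claim.

By \eqref{eq:tauG} we have $1-\tau_G^\star=2\kappa/(1+\kappa)$, so the claim
gives
\[
1-\tau_G^\star\le g\le2\Delta\,(1-\tau_G^\star).
\]
Multiplying by $C=(1-\tau_A^\star)^2/g$ yields \eqref{eq:speedup}.

It remains to bound $C$. By \eqref{eq:r}, $\delta=(1-r)^2/(1+r^2)$, and so
$g=(1-r)^2/(1-r+r^2)$. Thus \eqref{eq:bracket} becomes
\[
\frac{4(1-r+r^2)}{(3-r)^2}\le C\le1-r+r^2\le1 .
\]
The left side is at least $3/7$, since $28(1-r+r^2)-3(3-r)^2=(1-5r)^2$. It is
also at least $r^2$, since $1-r+r^2\ge r$ and $4-r(3-r)^2=(1-r)^2(4-r)\ge0$.
Finally, $r^2\ge1-2(1-r)\ge1-2\sqrt{2\delta}$.
\end{proof}

\end{document}
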